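# The cost of projection: polling sets of optimal order for Riemannian direct-search methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A convenient way to run direct search on an $m$-dimensional submanifold of $\mathbb R^n$ is to fix a set of ambient directions and poll along their normalized projections onto the tangent spaces. The cosine measure of these projections governs the complexity of the method. Sharp estimates exist for the coordinate directions on the unit hypersphere, but they leave open what other directions can achieve and what happens in higher codimension.

In this paper, we determine the best cosine measure $\kappa$ that $r$ ambient directions can guarantee on all $m$-dimensional tangent spaces. For all $2\le m\le n<r$, the quantity $\kappa^2/(1-\kappa^2)$ equals $(r/n)^{2/(m-1)}-1$ up to absolute constant factors, and the resulting formula for $\kappa$ is asymptotically exact as $r/n\to\infty$. Consequently, sufficient-decrease direct search with the best fixed ambient set needs $\Theta(nm\varepsilon^{-2})$ evaluations in the worst case over manifolds and smooth objectives, against $O(m^2\varepsilon^{-2})$ with intrinsic directions. When the ambient set may depend on the manifold, $n$ can be replaced by a squared Gaussian width, which is optimal in order on some manifolds. The case $m=2$ gives the order of the minimal spherical dispersion.

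## 1 Introduction

Direct-search methods minimize a function by comparing its values along finitely many directions, which usually form a positive spanning set (PSS) [13]. Their evaluation complexity bound is proportional to the number of directions divided by the squared cosine measure [23]. In $\mathbb R^m$, this ratio is at least of order $m^2$, and the coordinate directions attain that order [10].

On a manifold, a PSS is needed in every tangent space. Kungurtsev et al. [14] obtain one by projecting a PSS of the ambient space $\mathbb R^n$. Cavarretta et al. [8] extend the above ratio to manifolds under the name *complexity measure*, and compare projected PSSs with intrinsic ones, built from tangent bases. They show that projection never decreases the cosine measure, which bounds the complexity measure of the projected coordinate directions by $2n^2$. On the unit hypersphere they find $2n(n-1)$, against $2(n-1)^2$ for intrinsic directions. Their experiments indicate a larger gap in high codimension, and they leave other manifolds and other PSSs open. In particular, one would like to know whether the gap is inherent to projection or comes from a poor choice of ambient directions.

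In this paper, we answer this question for every dimension $m\ge2$, every codimension and every number of directions. Let $\kappa$ be the best cosine measure that $r>n$ fixed vectors of $\mathbb R^n$ can guarantee after projection onto an arbitrary $m$-dimensional subspace. Theorem 3.1 states that

$$
\frac{\kappa^2}{1-\kappa^2}\asymp\Big(\frac rn\Big)^{\frac2{m-1}}-1,
\qquad\text{and}\qquad
\kappa^2\sim1-\Big(\frac nr\Big)^{\frac2{m-1}}\ \text{ as }\frac rn\to\infty. \tag{1.1}
$$

Thus the exponent is set by the dimension of the manifold, while the number of directions counts only relative to the ambient dimension. We deduce that the best worst-case complexity measure of a projected PSS has order $nm$. We also show that the algorithm of [8] pays the factor $n/m$ in actual function evaluations. These lower bounds concern direct search with an ambient set that stays fixed during the run. Finite-difference methods with tangent bases need only $O(m\varepsilon^{-2})$ evaluations [21].

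The two extreme cases of (1.1) have their own history. For $m=n$, the problem is to cover a sphere by equal caps. The order is known from [3, 6, 7, 11] for $r\ge2n$, and from Tikhomirov [22] for $n<r\le2n$. Our proof does not use these results, and it gives a short proof of the last one. For $m=2$, the problem is equivalent to the spherical dispersion problem of Rote and Tichy [19]. There, (1.1) removes the logarithmic factor from the upper bound of Prochno and Rudolf [17].

Section 2 describes projected polling. Section 3 proves (1.1). Section 4 derives the consequences for direct search, and Section 5 treats directions chosen for a given manifold. Section 6 lists remaining questions.

**Notations.** Throughout, $2\le m\le n$ and $k=m-1$. We write $|\cdot|$ for the Euclidean norm and for cardinality, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $P_F$ for the orthogonal projection onto $F$. An *isometry* is a matrix with orthonormal columns. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $C_\delta$ depends only on $\delta$. The relation $a\asymp b$ means $cb\le a\le Cb$.

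## 2 Projected polling framework

### 2.1 Background on projected PSSs

The cosine measure of a finite set $E$ of unit vectors in a subspace $F$ is
$$\mathrm{cm}(E)=\min_{v\in F,\,|v|=1}\ \max_{e\in E}\ \langle e,v\rangle .$$
The set is a PSS of $F$ when this value is positive, which requires $|E|>\dim F$. For a finite set $D\subset\mathbb R^n$, let
$$\mathcal P_F(D)=\{P_Fd/|P_Fd| : d\in D,\ P_Fd\ne0\}.$$

Let $\mathcal M\subset\mathbb R^n$ be an embedded submanifold of dimension $m$. Following [8], the family $\mathcal P(D)=(\mathcal P_{T_x\mathcal M}(D))_{x\in\mathcal M}$ is a PSS of $\mathcal M$ if its cosine measures have a positive infimum. Its complexity measure is then
$$
\chi_{\mathcal M}(\mathcal P(D))=\Big(\sup_x|\mathcal P_{T_x\mathcal M}(D)|\Big)\Big(\inf_x\mathrm{cm}(\mathcal P_{T_x\mathcal M}(D))\Big)^{-2}.
$$
For comparison, the intrinsic PSS made of orthonormal tangent bases and their negatives has complexity measure $2m^2$.

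**Definition 2.1.** For a finite $D\subset\mathbb R^n$ and a subspace $F$ of dimension $m$, let $\kappa_F(D)$ be the least $\kappa\ge0$ for which some unit vector $v\in F$ satisfies
$$\langle d,v\rangle\le\kappa\,|P_Fd|\quad\text{for all }d\in D. \tag{2.1}$$
Set
$$\kappa_m(D)=\inf_{\dim F=m}\kappa_F(D),\qquad \kappa(n,m,r)=\sup_{|D|\le r}\kappa_m(D).$$
The *slopes* $\sigma_F(D)$, $\sigma_m(D)$ and $\sigma(n,m,r)$ are the images of these three quantities under $\kappa\mapsto\kappa/\sqrt{1-\kappa^2}$.

Thus $\kappa_F(D)=\mathrm{cm}(\mathcal P_F(D))$ when $\mathcal P_F(D)$ is a PSS of $F$, and $\kappa_F(D)=0$ otherwise. If $D$ does not positively span $\mathbb R^n$, then $\kappa_m(D)=0$.

### 2.2 Direct-search algorithm

We consider [8, Algorithm 1] with projected directions and a retraction $\mathrm R$.

> **Algorithm 1.** Fix $D$, $x_0\in\mathcal M$, $0<\alpha_0\le\alpha_{\max}$, $\rho>0$ and $0<\gamma_{\rm dec}<1<\gamma_{\rm inc}$. Starting from $(x,\alpha)=(x_0,\alpha_0)$, repeat:
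>
> 1. If some $d\in\mathcal P_{T_x\mathcal M}(D)$ satisfies $f(\mathrm R_x(\alpha d))<f(x)-\frac\rho2\alpha^2$, the iteration is *successful*. Replace $(x,\alpha)$ by $(\mathrm R_x(\alpha d),\min\{\gamma_{\rm inc}\alpha,\alpha_{\max}\})$.
> 2. Otherwise, replace $\alpha$ by $\gamma_{\rm dec}\alpha$.

Polling may be complete or opportunistic, in any order. Each polled point counts as one evaluation.

## 3 The optimal cosine measure of a projected PSS

We collect our tools in Section 3.1, bound the slope from above in Section 3.2, and construct matching sets in Section 3.3. Section 3.4 combines these results.

### 3.1 Standard facts and intermediate lemmas

We use four facts about Gaussian variables.

- **(G1)** [20] Centered jointly Gaussian variables satisfy $\mathbb P(|X_i|\le u_i\ \forall i)\ge\prod_i\mathbb P(|X_i|\le u_i)$.
- **(G2)** [15] A standard Gaussian vector $x\in\mathbb R^h$ satisfies $\mathbb P(|x|^2\le h-2\sqrt{hy})\le e^{-y}$ for $y>0$.
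- **(G3)** [9] An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+\tau$ with probability at most $e^{-\tau^2/2}$. If $a\ge b$, its least singular value is below $\sqrt a-\sqrt b-\tau$ with probability at most $e^{-\tau^2/2}$.
- **(G4)** [16] For $T\subset\mathbb S^{n-1}$ and standard Gaussian $G\in\mathbb R^{\ell\times n}$ and $g\in\mathbb R^n$, we have $\mathbb E\sup_{v\in T}\big||Gv|-\sqrt\ell\big|\le C\,\mathbb E\sup_{v\in T}|\langle g,v\rangle|$.

Our first lemma separates the badly covered direction from the rest of the subspace. A *pair* $(v,W)$ consists of a unit vector and a subspace of dimension at most $k$. It is *orthogonal* if $v\perp W$.

**Lemma 3.1.** *The slope $\sigma_m(D)$ is the infimum of the $s\ge0$ for which some orthogonal pair satisfies*
$$\langle d,v\rangle\le s\,|P_Wd|\quad\text{for all }d\in D. \tag{3.1}$$
*In particular, it is nonincreasing in $m$. If any pair, orthogonal or not, satisfies (3.1) with $s<1$, then $\sigma_m(D)\le s/(1-s)$.*

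**Proof.** Enlarging $W$ preserves (3.1). For $v\perp W$ and $F=\mathbb Rv\oplus W$, we have $|P_Fd|^2=\langle d,v\rangle^2+|P_Wd|^2$. Hence (2.1) is equivalent to (3.1) with $s=\kappa/\sqrt{1-\kappa^2}$.

For the last claim, let $W'=P_{v^\perp}W$. Whenever $\langle d,v\rangle>0$,
$$|P_{W'}d|\ge\max_{w\in W,\,|w|\le1}\langle d,w-\langle w,v\rangle v\rangle\ge|P_Wd|-\langle d,v\rangle\ge(1-s)|P_Wd|.$$
So the orthogonal pair $(v,W')$ satisfies (3.1) with $s/(1-s)$. $\square$

The second lemma transfers directions from one ambient space to another.

**Lemma 3.2.** *Let $D_0\subset\mathbb R^\ell$ be finite and let $\dim F=m$. If $A\in\mathbb R^{\ell\times n}$ satisfies*
$$\tfrac12|x|\le|Ax|\le\tfrac32|x|\quad\text{for all }x\in F, \tag{3.2}$$
*then $\sigma_F(A^\top D_0)\ge\sigma_m(D_0)/9$.*

**Proof.** Let $F'=AF$, and let $T:F'\to F$ be the adjoint of $A|_F$. It has condition number at most $3$, and $P_FA^\top d=TP_{F'}d$. Let $\kappa=\kappa_F(A^\top D_0)$ be attained at $v$ in (2.1). Let $\kappa'=\kappa_{F'}(D_0)$, which we may assume positive.

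Every $e\in P_{F'}D_0$ satisfies $\langle e,T^\top v\rangle\le\kappa|Te|$, so $\kappa'\le3\kappa$. Moreover, some ray $\mathbb R_+e$ passes within $\sqrt{1-\kappa'^2}\,|T^{-1}v|$ of $T^{-1}v$. The ray $\mathbb R_+Te$ then passes within $3\sqrt{1-\kappa'^2}$ of $v$. By the choice of $v$, this forces $\sqrt{1-\kappa^2}\le3\sqrt{1-\kappa'^2}$. The two inequalities give the result. $\square$

### 3.2 Upper bounds for arbitrary ambient sets

Both bounds below first draw $W$ at random and then choose $v$ in a space whose dimension is proportional to $n$. This freedom in $v$ is how the ambient dimension enters. The first proof uses (G1) in the manner of Gluskin [11].

**Proposition 3.1.** *Let $|D|\le r$ with $r>n$, let $0<\beta\le1/400$, and set $s^2=(r/(\beta n))^{2/k}-1$.*

*(a) If $k/n+5\sqrt\beta<1$, then $\sigma_m(D)\le s\,(1-k/n-5\sqrt\beta)^{-1/2}$.*

*(b) If $s':=s\,(1-5\sqrt\beta)^{-1/2}<1$, then $\sigma_m(D)\le s'/(1-s')$.*

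**Proof.** We may assume that $D$ consists of unit vectors. Let $W$ be a uniformly random $k$-dimensional subspace, and put $u_d=s\sqrt n\,|P_Wd|$.

If $Z$ is an independent $\chi^2_n$ variable, then $Z|P_Wd|^2$ has law $\chi^2_k$. Jensen's inequality in $Z$ gives
$$\mathbb E\,e^{-u_d^2/2}\le\mathbb E\,e^{-s^2Z|P_Wd|^2/2}=(1+s^2)^{-k/2}=\beta n/r.$$
Fix $W$ such that $\sum_de^{-u_d^2/2}\le\beta n$. At most $\sqrt e\,\beta n\le2\beta n$ vectors have $u_d<1$. Let $H$ be the subspace orthogonal to these vectors and to $W$. Its dimension $h$ is at least $n-k-2\beta n$.

Let $x$ be standard Gaussian in $H$. Each $\langle d,x\rangle$ has variance at most one, and vanishes if $u_d<1$. Using (G1) and $1-t\ge e^{-2t}$ on $[0,e^{-1/2}]$, we obtain
$$\mathbb P\big(|\langle d,x\rangle|\le u_d\ \forall d\big)\ge\prod_{u_d\ge1}\big(1-e^{-u_d^2/2}\big)\ge e^{-2\beta n}.$$
By (G2) with $y=9\beta n/4$, some $x$ in this event satisfies
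$$|x|^2\ge h-3\sqrt\beta\,n\ge n(1-k/n-5\sqrt\beta).$$
The orthogonal pair $(x/|x|,W)$ proves (a).

For (b), omit the requirement $H\perp W$. This removes the term $k/n$, and the last claim of Lemma 3.1 applies. $\square$

This argument bounds $|\langle d,v\rangle|$, so it does not distinguish $D$ from $D\cup(-D)$. For $r$ close to $n$ we need a one-sided argument. Its trace step is in the spirit of iterated rounding [1].

**Proposition 3.2.** *If $|D|\le n+j$ for an integer $1\le j\le n/20000$, then $\sigma_m(D)\le136\sqrt{j/(nk)}$.*

**Proof.** We may assume that $D=\{d_i\}$ consists of unit vectors spanning $\mathbb R^n$.

For a uniformly random $k$-dimensional $W$, the variable $|P_Wd_i|^2$ has mean $k/n$ and second moment $\frac{k(k+2)}{n(n+2)}\le3(k/n)^2$. By the Paley–Zygmund inequality, it is at least $k/(2n)$ with probability at least $1/12$. We can therefore fix $W$ such that
$$I=\{i:|P_Wd_i|^2\ge k/(2n)\}$$
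has $N\ge n/12$ elements.

Let $E$ be the space of $y\in\mathbb R^I$ with $\sum_iy_i=0$ for which some $x\in\mathbb R^n$ satisfies
$$\langle d_i,x\rangle=y_i\ \ (i\in I),\qquad\langle d_i,x\rangle=0\ \ (i\notin I). \tag{3.3}$$
Since $D$ spans $\mathbb R^n$, the codimension of $E$ in $\mathbb R^I$ is at most $j+1\le2j$. Let $y$ maximize
$$q(y)=2|y|^2-\Big|\sum_{i\in I}y_id_i\Big|^2$$
over the compact polytope $\{y\in E:y_i\le1\ \forall i\}$. Then $q(y)\ge q(0)=0$.

We claim that $J=\{i\in I:y_i<1\}$ has at most $4j$ elements. Otherwise, $E\cap\mathbb R^J$ has dimension greater than $|J|/2$. The positive semidefinite form $z\mapsto|\sum z_id_i|^2$ has trace $|J|$ on $\mathbb R^J$, hence trace at most $|J|$ on this subspace. So some $z\in E\cap\mathbb R^J$ has $q(z)>0$. For small $t>0$, both $y\pm tz$ are feasible and
$$q(y+tz)+q(y-tz)=2q(y)+2t^2q(z)>2q(y),$$
a contradiction.

The vector $\mathbf 1-y$ thus has sum $N$ and at most $4j$ nonzero entries. As $j\le N/8$,
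$$|y|^2=|\mathbf 1-y|^2-N\ge\frac{N^2}{4j}-N\ge\frac{N^2}{8j}.$$
Take $x$ as in (3.3). Since $q(y)\ge0$, we have $|y|^2=\langle\sum y_id_i,x\rangle\le\sqrt2\,|y||x|$. Hence $|x|\ge N/(4\sqrt j)$.

Set $v=x/|x|$. For $i\notin I$ we have $\langle d_i,v\rangle=0$, and for $i\in I$,
$$\langle d_i,v\rangle\le\frac{48\sqrt j}{n}\le68\sqrt{\frac j{nk}}\;|P_Wd_i|.$$
The coefficient is at most $1/2$, so Lemma 3.1 completes the proof. $\square$

### 3.3 Building ambient sets

We use different constructions for small, moderate and large cardinalities.

**Proposition 3.3 (Simplices).** *For every integer $1\le j\le n$, there is a set $D$ of $n+j$ vectors with $\sigma_m(D)^2\ge j/(3nk)$. For $j=1$, the vertices of a centered regular simplex form such a set.*

**Proof.** Split $\mathbb R^n$ into $j$ orthogonal blocks with dimensions between $1$ and $\ell=\lceil n/j\rceil$. Put a centered regular simplex in each block, scaled so that $\sum_{d\in D}dd^\top=I_n$.

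Suppose that (3.1) holds, and let $a_d=\langle d,v\rangle$. Within a block, the $a_d$ sum to zero and at most $\ell$ of them are positive. Their negative and positive parts therefore satisfy $|a^-|\le\|a^-\|_1=\|a^+\|_1\le\sqrt\ell\,|a^+|$. Summing over the blocks gives
$$1=\sum_da_d^2\le(\ell+1)\sum_d(a_d^+)^2\le(\ell+1)s^2\sum_d|P_Wd|^2\le\frac{3n}{j}s^2k.\qquad\square$$

For moderate cardinalities we use Gaussian vectors, through the following lemma.

**Lemma 3.3.** *Let $1\le p\le n$ and $0<\delta<1$, and let $B\subset\mathbb R^p$ have Gaussian measure $\mu>0$. There is $D\subset\mathbb R^n$ with $|D|\le C_\delta np^2/\mu$ and the following property. For every isometry $U\in\mathbb R^{n\times p}$, there are an isometry $V$ with $\|U-V\|_{\mathrm F}\le\delta$ and vectors $d_i=Va_i+h_i\in D$, $i=1,\dots,N$, such that*
$$a_i\in B,\qquad V^\top h_i=0,\qquad\frac1N\sum_ih_ih_i^\top\preceq(1+\delta)^2I_n.$$

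**Proof.** The isometries have a $\delta$-net of size at most $(1+2\sqrt p/\delta)^{np}$ in the Frobenius norm. Let $N\ge4n/\delta^2$, and draw $\lceil2N/\mu\rceil$ independent standard Gaussian vectors.

Fix $V$ in the net. By the Chernoff bound, at least $N$ of the vectors satisfy $V^\top d\in B$, except with probability $e^{-N/4}$. Select the first $N$. Their components orthogonal to the range of $V$ are independent of this selection. By (G3), these components form a matrix of norm at most $(1+\delta)\sqrt N$, except with probability $e^{-\delta^2N/8}$. A union bound over the net succeeds for $N=\lceil C_\delta np^2\rceil$. $\square$

**Proposition 3.4 (Gaussian sets).** *Let $0<\delta\le1/400$.*

*(a) For $1\le t\le\sqrt k$, there is $D$ with $|D|\le C_\delta\,ne^{(t+1)^2/2}$ and $\sigma_m(D)\ge(1-9\sqrt\delta)\,t/\sqrt k$.*

*(b) For $0<\theta<\pi/2$, there is $D$ with $|D|\le C_\delta\,nm^3(\sin\theta)^{-k}$ and $\kappa_m(D)\ge\cos(\theta+\arcsin3\delta)$.*

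**Proof.** (a) Apply Lemma 3.3 with $p=1$ and $B=[t,t+1]$, so that $\mu\ge e^{-(t+1)^2/2}/3$. Given an orthogonal pair $(v,W)$, take $U=v$. We obtain a unit vector $u$ with $|u-v|\le\delta$ and vectors $d_i=a_iu+h_i$.

The average of $\langle h_i,v\rangle^2=\langle h_i,v-u\rangle^2$ is at most $4\delta^2$. The average of $|P_Wh_i|^2$ is at most $(1+\delta)^2k$. Hence some $i$ satisfies
$$\frac{\langle h_i,v\rangle^2}{4\delta}+\frac{|P_Wh_i|^2}{(1+\delta)^2k}\le1+\delta.$$
Since $\langle u,v\rangle\ge1-\delta$ and $|P_Wu|\le\delta$, this index satisfies
$$\langle d_i,v\rangle\ge(1-\delta)t-3\sqrt\delta\ge(1-4\sqrt\delta)\,t,$$
$$|P_Wd_i|\le2t\delta+(1+\delta)^{3/2}\sqrt k\le(1+5\delta)\sqrt k.$$
Lemma 3.1 gives the claim.

(b) Take $p=m$, and let $B$ consist of the vectors of norm at least one within angle $\theta$ of $e_1$. A cap of angle $\theta$ in $\mathbb S^k$ has area at least that of a $k$-dimensional ball of radius $\sin\theta$. Thus $\mu\ge c(\sin\theta)^k/m$.

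Given $F$ and a unit vector $v\in F$, let $U$ have range $F$ and first column $v$. Then
$$U^\top d_i-a_i=(U-V)^\top Va_i+(U-V)^\top h_i.$$
By averaging, the last term has norm at most $2\delta$ for some $i$. For that index, $|U^\top d_i-a_i|\le3\delta|a_i|$. So $P_Fd_i$ is nonzero and lies within angle $\theta+\arcsin3\delta$ of $v$. $\square$

Large slopes would require $\delta\to0$ in part (b), and then $C_\delta$ is unbounded. We avoid this loss with a grid that is fine in only $k$ coordinates at a time. The rounding step is the vertex argument familiar from Beck and Fiala [5].

**Proposition 3.5 (Grid skeletons).** *There is an absolute constant $C_1>1$ such that, for every $s\ge1$, some $D\subset\mathbb R^n$ satisfies $|D|\le n(C_1s)^k$ and $\sigma_m(D)\ge s$.*

**Proof.** Let $\ell=256m$. We first build a set in $\mathbb R^\ell$, then transfer it to $\mathbb R^n$.

*Step 1.* Put $a=1/(4\sqrt\ell)$ and $q=\lceil3s\rceil$. Let $D_0$ consist of the points of $(a/q)\mathbb Z^\ell$ that have norm at most $2$ and at most $k$ coordinates outside $a\mathbb Z$.

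By a volume comparison, at most $C^\ell$ cubes of the grid $a\mathbb Z^\ell$ meet the ball of radius $2$. Each half-open cube contains at most $\binom\ell kq^k$ points of $D_0$. Hence $|D_0|\le C^\ell s^k$.

Let $(v,W)$ be an orthogonal pair in $\mathbb R^\ell$, and let $K$ be a closed cube of the grid $a\mathbb Z^\ell$ containing $v$. The polytope $K\cap W^\perp$ is nonempty and is cut from $K$ by at most $k$ equations. A vertex $z$ of this polytope therefore has at most $k$ coordinates outside $a\mathbb Z$.

Round these coordinates to $(a/q)\mathbb Z$, staying in $K$. The resulting point $d$ satisfies $|d-v|\le1/4$ and $|d-z|\le1/(4q)$. Thus $d\in D_0$, $\langle d,v\rangle\ge3/4$ and $|P_Wd|\le1/(4q)$. It follows that $\sigma_m(D_0)\ge3q\ge9s$.

*Step 2.* We find $N=10nm^2$ matrices $A_i\in\mathbb R^{\ell\times n}$ such that every $m$-dimensional $F$ satisfies (3.2) for some $A_i$. Draw all their entries independently with law $\mathcal N(0,1/\ell)$.

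Call $i$ *good* for an isometry $V\in\mathbb R^{n\times m}$ if the singular values of $A_iV$ lie in $[3/4,5/4]$. By (G3) with $\tau=3$, this has probability at least $0.97$. By Hoeffding's inequality, at least $N/2$ indices are good, except with probability $e^{-0.4N}$.

The isometries have a $(1/20)$-net in the Frobenius norm of size at most $(1+40\sqrt m)^{nm}\le e^{0.3N}$. By a union bound and (G3), we can fix the $A_i$ so that every net point has at least $N/2$ good indices, and the matrix obtained by stacking the $A_i$ has norm at most $2\sqrt N$.

Let $U$ be an isometry with range $F$, and let $V$ be a nearest net point. Then
$$\sum_i\|A_i(U-V)\|_{\mathrm F}^2\le N/100.$$
Fewer than $N/2$ indices can have $\|A_i(U-V)\|_{\mathrm F}>1/4$. Some index that is good for $V$ therefore satisfies (3.2).

By Lemma 3.2, the set $D=\bigcup_iA_i^\top D_0$ has $\sigma_m(D)\ge s$. Since $m\le2k$, its size is at most $10nm^2C^{256m}s^k\le n(C_1s)^k$. $\square$

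### 3.4 Main result

We now combine the bounds of the two previous sections.

**Theorem 3.1.** *For all integers $2\le m\le n<r$, the value $\kappa=\kappa(n,m,r)$ satisfies*
$$c\left[\Big(\frac rn\Big)^{\frac2{m-1}}-1\right]\le\frac{\kappa^2}{1-\kappa^2}\le C\left[\Big(\frac rn\Big)^{\frac2{m-1}}-1\right]. \tag{3.4}$$
*Moreover, uniformly in $m$ and $n$,*
$$\frac{\kappa(n,m,r)^2}{1-(n/r)^{2/(m-1)}}\longrightarrow1\quad\text{as }r/n\to\infty. \tag{3.5}$$

**Proof.** Write $\sigma=\sigma(n,m,r)$, $\lambda=\log(r/n)$ and $\Phi=e^{2\lambda/k}-1\ge2\lambda/k$.

A cap of angle $\theta\le\pi/2$ occupies at most a fraction $(\sin\theta)^k$ of $\mathbb S^k$. If $\kappa_F(D)=\cos\theta>0$, then $|D|$ such caps cover the unit sphere of $F$. Consequently,
$$1+\sigma^2\le r^{2/k}=n^{2/k}(1+\Phi). \tag{3.6}$$

*Upper bound in (3.4).* If $r-n\le n/20000$, then $\Phi\ge(r-n)/(nk)$ and Proposition 3.2 applies. Otherwise $\Phi\ge c/k$, and there are three cases.

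- If $k\le n/2$, Proposition 3.1(a) with $\beta=1/400$ gives
$$\sigma^2\le4\big(400^{2/k}\Phi+400^{2/k}-1\big)\le C(\Phi+1/k)\le C\Phi.$$
- If $k>n/2$ and $\Phi\le1$, apply the first case with $k'=\lfloor n/2\rfloor\ge k/2$ in place of $k$. Monotonicity in $m$ gives $\sigma^2\le C((1+\Phi)^2-1)\le3C\Phi$.
- If $k>n/2$ and $\Phi>1$, then $n^{2/k}\le(2k)^{2/k}\le4$, and (3.6) gives $\sigma^2\le8\Phi$.

*Lower bound in (3.4).* If $\lambda\ge k\log C_1$, Proposition 3.5 with $s=e^{\lambda/k}/C_1$ gives $\sigma^2\ge\Phi/C_1^2$.

Otherwise $\Phi\le C\lambda/k$, and it suffices to show $\sigma^2\ge c\lambda/k$. Let $\lambda_0\ge4$ be a sufficiently large absolute constant.

- If $\lambda\ge\lambda_0$, use Proposition 3.4(a) with $\delta=1/400$ and $t^2=\min\{k,\lambda/4\}\ge c\lambda$. The set has at most $Cne^{\lambda/2}\le r$ elements.
- If $\lambda<\lambda_0$, use Proposition 3.3 with $j=\min\{r-n,n\}\ge n\lambda/\lambda_0$.

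*Proof of (3.5).* Consider a sequence of triples with $\lambda\to\infty$. Passing to subsequences, we may assume that $k/n$ converges and that $\Phi\to\Phi_0\in[0,\infty]$. If $\Phi_0=\infty$, the numerator and denominator in (3.5) both tend to one, by (3.4). Otherwise $k\to\infty$ and $k\Phi\to\infty$, and it suffices to prove $\sigma^2\sim\Phi$.

For fixed $\beta$, the number $s$ in Proposition 3.1 satisfies $s^2\sim\Phi$. We use part (b) of that proposition if $\Phi_0=0$, and part (a) if $k/n\to0$. In both cases, letting $\beta\to0$ gives $\limsup\sigma^2/\Phi\le1$. In the remaining case, $\Phi_0>0$ and $n^{2/k}\to1$, so (3.6) gives the same conclusion.

For the reverse inequality, fix $\delta$. If $\Phi_0=0$, then $\Phi\sim2\lambda/k$. Proposition 3.4(a) with $t=(1-\delta)\sqrt{2\lambda}$ eventually applies and uses at most $r$ vectors. Letting $\delta\to0$ gives $\liminf\sigma^2/\Phi\ge1$.

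If $\Phi_0>0$, let $\theta_0=\operatorname{arccot}\sqrt{\Phi_0}$, so that $(r/n)^{1/k}\to1/\sin\theta_0$. For fixed $\theta\in(\theta_0,\pi/2)$, Proposition 3.4(b) eventually uses at most $r$ vectors. Letting $\delta\to0$ and $\theta\to\theta_0$ gives $\liminf\sigma^2\ge\Phi_0$. $\square$

In terms of the cosine measure alone, (3.4) implies
$$\kappa(n,m,r)^2\asymp\min\Big\{1,\frac{\log(r/n)}m\Big\}. \tag{3.7}$$

The case $m=2$ has a geometric reading. The *dispersion* of $D\subset\mathbb S^{n-1}$ is the supremum of the normalized measures of the intersections of two open hemispheres that avoid $D$ [17, 19].

**Corollary 3.1.** *For all $n\ge2$ and $r\ge1$, the minimal dispersion of $r$ points on $\mathbb S^{n-1}$ is $\asymp\min\{1,n/r\}$.*

**Proof.** The nonempty intersections of two open hemispheres are the sets $\{z:\langle z,v\rangle>s|\langle z,w\rangle|\}$, with $v,w$ orthonormal and $s\ge0$. Such a set has measure $\operatorname{arccot}(s)/\pi$. By Lemma 3.1, the dispersion of $D$ is
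$$\operatorname{arccot}(\sigma_2(D))/\pi\asymp(1+\sigma_2(D)^2)^{-1/2}.$$
For $r\le n$ we have $\sigma_2(D)=0$. For $r>n$, (3.4) gives $1+\sigma(n,2,r)^2\asymp(r/n)^2$. $\square$

The point of this corollary is its upper bound. Lower bounds of order $n/r$ also arise from counting cells of hyperplane arrangements, as in one-bit sensing [12].

## 4 Complexity of projected direct search

### 4.1 Complexity measure

In this section, $D$ consists of distinct unit vectors. Since the complexity measure counts only distinct nonzero projections, we first check that a bad subspace can be chosen without losing any direction.

**Lemma 4.1.** *For every $\eta>0$, there is an $m$-dimensional $F$ with $\kappa_F(D)<\kappa_m(D)+\eta$, on which no vector of $D$ projects to zero and $|\mathcal P_F(D)|=|D|$.*

**Proof.** Take $F=\mathbb Rv\oplus W$, with $v\perp W$, satisfying (2.1) for some $\kappa<\kappa_m(D)+\eta$. Perturb $W$ within $v^\perp$ so that $P_Wd\ne0$ for every $d\in D\cap v^\perp$. No projection onto $F$ now vanishes. Moreover, (2.1) persists with an arbitrarily small increase of $\kappa$. This is trivial when $\langle d,v\rangle\le0$, and follows by continuity otherwise.

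Where no projection vanishes, $\kappa_F(D)$ is continuous in $F$ and $D$. Since $m\ge2$, nonparallel vectors have nonparallel projections for an open dense set of subspaces. A second perturbation finishes the proof. $\square$

**Theorem 4.1.** *Let $D$ be a PSS of $\mathbb R^n$, and set $\chi_m(D)=|D|\,\kappa_m(D)^{-2}$. For every submanifold $\mathcal M\subset\mathbb R^n$ of dimension $m\ge2$,*
$$\sup_{Q\in O(n)}\chi_{Q\mathcal M}(\mathcal P(D))=\chi_m(D)\ge\frac{c\,m|D|}{\log(|D|/n)}\ge c\,nm.$$
*The set $D^\oplus=\{\pm e_1,\dots,\pm e_n\}$ satisfies $\kappa_m(D^\oplus)=1/\sqrt m$ and $\chi_m(D^\oplus)=2nm$.*

**Proof.** The supremum is at most $\chi_m(D)$ by definition. Every $m$-dimensional subspace is tangent to some $Q\mathcal M$, so Lemma 4.1 gives equality. The inequalities follow from (3.7).

For $D^\oplus$, condition (2.1) gives
$$1=\sum_iv_i^2\le\kappa^2\sum_i|P_Fe_i|^2=\kappa^2m.$$
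Coordinate subspaces attain $\kappa=1/\sqrt m$. $\square$

We can now treat all three PSSs studied in [8].

**Table 1.** Complexity measures. The projected values are worst cases over $m$-dimensional submanifolds of $\mathbb R^n$.

| PSS | Intrinsic [8] | Projected |
|---|---|---|
| Coordinate vectors and their negatives | $2m^2$ | $2nm$ |
| Coordinate vectors and their negative sum | $\Theta(m^3)$ | $\Theta(n^2m)$ |
| Regular simplex | $\Theta(m^3)$ | $\Theta(n^2m)$ |

The lower bounds in the last two rows are Theorem 4.1 with $|D|=n+1$. Proposition 3.3 gives the upper bound for the simplex. For the middle row, (2.1) implies $|v^+|\le\kappa\sqrt m$ and $-\sum_iv_i\le\kappa\sqrt n$. Hence
$$|v^-|\le\|v^+\|_1-\sum_iv_i\le2\kappa\sqrt{nm},$$
and so $1\le5nm\kappa^2$.

### 4.2 Number of function evaluations

The complexity measure was introduced as a factor in an upper bound. We show that it also gives the order of the actual worst-case cost.

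Fix $L,\Delta>0$ and the parameters of Algorithm 1. Consider all problems on $m$-dimensional submanifolds of $\mathbb R^n$, with globally defined retractions, such that $f(x_0)-\inf f\le\Delta$ and each pullback $f\circ\mathrm R_x$ has an $L$-Lipschitz gradient. Let $N(D,\varepsilon)$ be the supremum, over these problems, of the number of evaluations used to reach an iterate with $|\operatorname{grad}f|\le\varepsilon$.

**Theorem 4.2.** *There are $K_1,K_2,\varepsilon_0>0$, depending only on $L$, $\Delta$ and the parameters of Algorithm 1, such that for all $2\le m\le n$, every PSS $D$ of $\mathbb R^n$ and every $0<\varepsilon\le\varepsilon_0$,*
$$K_1\,\chi_m(D)\,\varepsilon^{-2}\le N(D,\varepsilon)\le K_2\,\chi_m(D)\,\varepsilon^{-2}.$$
*In particular, $\inf_DN(D,\varepsilon)=\Theta(nm\varepsilon^{-2})$.*

**Proof.** By [8, Corollary 4.2], the algorithm uses at most $K_2\chi_{\mathcal M}(\mathcal P(D))\varepsilon^{-2}$ evaluations for $\varepsilon<1$. This gives the upper bound.

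For the lower bound, set
$$\varepsilon_0=\min\Big\{\frac12,\ \frac{\sqrt{L\Delta}}2,\ \frac{\rho\alpha_0}{4\gamma_{\rm inc}}\Big\}.$$
Take $F$ from Lemma 4.1 with $\kappa:=\kappa_F(D)\le2\kappa_m(D)$, and take $v$ satisfying (2.1). Let $\mathcal M=F$, $\mathrm R_x(u)=x+u$ and $x_0=0$. Define $f(x)=\varphi(\langle x,v\rangle)$, where
$$\varphi'(t)=\min\{0,\,-2\varepsilon+L(t-T)^+\},\qquad T=\Delta/(4\varepsilon).$$
Then $f(x_0)-\inf f=\Delta/2+2\varepsilon^2/L\le\Delta$. The gradient has norm $2\varepsilon$ as long as $\langle x,v\rangle\le T$.

A poll step of length $\alpha$ increases $\langle x,v\rangle$ by at most $\kappa\alpha$, so it lowers $f$ by at most $2\varepsilon\kappa\alpha$. Success therefore requires $\alpha<\bar\alpha:=4\varepsilon\kappa/\rho$. The number $S$ of successful iterations needed to pass $T$ satisfies
$$S\ge\frac T{\kappa\bar\alpha}=\frac{\rho\Delta}{16\kappa^2\varepsilon^2}.$$

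Since $\gamma_{\rm inc}\bar\alpha\le\alpha_0\le\alpha_{\max}$, each success multiplies the step size by exactly $\gamma_{\rm inc}$. If $U$ unsuccessful iterations precede the last of these successes, then
$$\alpha_0\gamma_{\rm inc}^S\gamma_{\rm dec}^U\le\gamma_{\rm inc}\bar\alpha\le\alpha_0.$$
Thus $U\ge S\log\gamma_{\rm inc}/\log(1/\gamma_{\rm dec})$. Each unsuccessful iteration costs $|\mathcal P_F(D)|=|D|$ evaluations, which proves the lower bound. The last claim follows from Theorem 4.1. $\square$

With intrinsic coordinate directions, the same algorithm needs at most $2K_2m^2\varepsilon^{-2}$ evaluations [8]. Every fixed ambient PSS thus loses a factor of order at least $n/m$ in the worst case.

## 5 Polling directions for a given manifold

So far, the ambient set was chosen before the manifold. We now reverse this order. For a standard Gaussian vector $g\in\mathbb R^n$, define
$$\nu(\mathcal M)=\mathbb E\sup_{x\in\mathcal M}|P_{T_x\mathcal M}\,g|^2\in[m,n].$$
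Up to constants, this is the squared Gaussian width of the set of unit tangent vectors. The first part of the next theorem uses a random linear map, as in manifold embeddings [2] and in direct search over random subspaces [18]. Here a single draw serves the whole manifold.

**Theorem 5.1.** *(a) Let $\mathcal M\subset\mathbb R^n$ be a submanifold of dimension $m\ge2$, and let $\ell=\lceil C_2\,\nu(\mathcal M)\rceil$ for a sufficiently large absolute constant $C_2$. Let $D$ consist of $\ell$ independent standard Gaussian vectors and their negatives. With probability at least $3/4$, the family $\mathcal P(D)$ is a PSS of $\mathcal M$ and*
$$\chi_{\mathcal M}(\mathcal P(D))\le18\ell m\le C\,\nu(\mathcal M)\,m.$$

*(b) For all integers $2\le m<\nu\le n$, there is a submanifold $\mathcal M\subset\mathbb R^n$, diffeomorphic to $\mathbb S^m$ and with $\nu(\mathcal M)\le\nu$, such that*
$$\chi_{\mathcal M}(\mathcal P(D))\ge c\,\nu m$$
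*for every finite $D\subset\mathbb R^n$ for which $\mathcal P(D)$ is a PSS of $\mathcal M$.*

**Proof.** (a) Let $A$ have the Gaussian vectors, divided by $\sqrt\ell$, as its rows $a_i$. By (G4) and Markov's inequality, with probability at least $3/4$, (3.2) holds on every tangent space $F$. Then (2.1) implies
$$\tfrac14\le|Av|^2\le\kappa^2\sum_i|P_Fa_i|^2\le\tfrac94\kappa^2m.$$
Hence $\kappa^{-2}\le9m$, while $|D|\le2\ell$.

(b) We construct $\mathcal M$ inside $\mathbb R^\nu$, which ensures $\nu(\mathcal M)\le\nu$. Projecting $D$ onto $\mathbb R^\nu$ does not change $\mathcal P(D)$, so we may assume $n=\nu$. We select two finite families of $m$-dimensional subspaces.

First, fix $r\le2nm$. Every tuple $D\in(\mathbb S^{n-1})^r$ has $\kappa_m(D)^2\le Cr/(nm)$. This follows from (3.7) if $r>n$, and is trivial otherwise. Lemma 4.1 gives a subspace $F$ such that
$$\kappa_F(D)^2<2Cr/(nm), \tag{5.1}$$
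and on which no projection vanishes. By continuity, (5.1) holds for all nearby tuples. By compactness, finitely many subspaces serve all tuples and all $r\le2nm$.

Second, fix $2\le q\le nm$, and consider the polynomials
$$\pi_F(d_1,\dots,d_q)=\prod_{i<j}|P_Fd_i\wedge P_Fd_j|^2.$$
Their common zeros, as $F$ varies, are the tuples containing a linearly dependent pair. By Hilbert's basis theorem, finitely many of them have the same common zeros. So any $q$ pairwise nonparallel vectors keep pairwise nonparallel projections on one of finitely many subspaces.

Let $F_1,F_2,\dots$ list the finitely many subspaces selected. Choose distinct points $x_i$ on a round $m$-sphere in $\mathbb R^n$, and disjoint balls centered at these points. In the $i$th ball, apply the diffeomorphism
$$x\mapsto x_i+Q_i(|x-x_i|)(x-x_i).$$
Here $Q_i$ is a smooth path in $SO(n)$ that equals the identity near the radius of the ball. Near zero, it is constant and maps the tangent space at $x_i$ onto $F_i$. The image $\mathcal M$ of the sphere has every $F_i$ as a tangent space.

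Now let $\mathcal P(D)$ be a PSS of $\mathcal M$. We may assume that $D$ consists of distinct unit vectors, lying on exactly $q\ge2$ lines through the origin. The second family gives
$$\sup_x|\mathcal P_{T_x\mathcal M}(D)|\ge\min\{q,nm\}.$$
If $q\ge nm$, we are done. Otherwise $|D|\le2q\le2nm$, and (5.1) yields $\chi_{\mathcal M}(\mathcal P(D))\ge nm/(4C)$. $\square$

**Example 5.1 (Fixed-rank matrices).** The $a\times b$ matrices of rank $q$ form a manifold with $m=q(a+b-q)$ and $n=ab$. Its tangent vectors have rank at most $2q$ [4]. For a standard Gaussian matrix $G$,
$$\nu(\mathcal M)\le2q\,\mathbb E\|G\|_{\rm op}^2\le Cq(a+b)\le Cm.$$
Hence $O(m)$ fixed Gaussian matrices and their negatives give a projected PSS with complexity measure $O(m^2)$, the same order as intrinsic directions. When $n$ is much larger than $m$, this ambient set does not even span $\mathbb R^n$.

## 6 Conclusion

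We determined the optimal worst-case cosine measure of a projected PSS for all $2\le m\le n<r$, up to absolute constants, and asymptotically exactly as $r/n\to\infty$. An ambient set that must serve all manifolds loses a factor of order at least $n/m$ against intrinsic polling, and the coordinate directions lose no more. For a known manifold, the loss in complexity measure can be reduced to order $\nu(\mathcal M)/m$, although some embedded spheres force the full factor.

The exact minimum of $\chi_m(D)$ remains open, as does the order of the best projected complexity measure on each individual manifold. Our lower bounds also do not cover ambient sets that are redrawn at every iteration.
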